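# The sharp restricted isometry constant for Thresholding Orthogonal Multi Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding Orthogonal Multi Matching Pursuit, TOMMP$(s,a)$, selects $s$ indices at a time and discards coefficients smaller than $a/2$. It is meant for $K$-sparse signals whose nonzero entries have magnitude at least $a$. Its known guarantee restricts the norm of the signal, and thereby forces a restricted isometry constant below $1/(1+2\sqrt K)$. We prove that the unmodified algorithm recovers every such signal from noiseless measurements if $\delta_{5sK}\le 1/3$, with no bound on the norm. For every $s$, the value $1/3$ is the best constant independent of $K$: above it the algorithm can cycle, even under restricted isometry of all orders. For $s,K\ge2$, the order $5sK$ is optimal up to an absolute factor. Smaller orders suffice when $\|x\|/a$ is moderate, and the earlier guarantee is a special case.

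## 1 Introduction

Compressed sensing asks for the recovery of a vector $x\in\mathbb R^N$ with $K$ nonzero entries from the measurements

$$y=\Phi x,\tag{1.1}$$

where $\Phi$ is an $m\times N$ matrix. Guarantees are usually stated through the restricted isometry property (RIP) of Candès and Tao [5] and its constants $\delta_n$.

The two main families of methods are $\ell_1$ minimization and greedy pursuits. For the former, Cai and Zhang [4] proved the sharp condition $\delta_{2K}<1/\sqrt2$. Many greedy pursuits, such as CoSaMP [10], take $K$ as an input. The following ones do not.

- Orthogonal matching pursuit (OMP) succeeds in $K$ steps under the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ [9]. With more steps, it succeeds if $\delta_{31K}\le1/3$ (Zhang [14]) or $\delta_{\lfloor16.4K\rfloor}\le1/3$ (Wang and Shim [12]). Versions that select several indices per step are studied in [7, 13].
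- Graded hard thresholding pursuit succeeds if $\delta_{9K}\le1/3$ [3].
- The forward-backward algorithm FoBa [15] deletes an index only after comparing the resulting loss with an earlier gain. At $\delta=1/3$, its analysis in [8] uses RIP of order about $94K$.

TOMMP was introduced in [1]. In place of $K$, it receives a number $a$ with $|x_i|\ge a$ on the support of $x$. With $L=\lceil K/s\rceil$, Theorem 3.1 of [1] gives exact recovery when

$$\delta_{sL+K}<b<\tfrac12\qquad\text{and}\qquad \|x\|<\frac{1-b}{2b}\,a.\tag{1.2}$$

We know of no later guarantee for this algorithm. Condition (1.2) forces $\delta_{sL+K}<1/(1+2\|x\|/a)\le 1/(1+2\sqrt K)$. The reason is that the proof requires every wrong index to be discarded immediately.

Our analysis allows the algorithm to keep wrong indices and to lose correct ones. For noiseless measurements of signals with $|x_i|\ge a$ on the support, Theorem 3.1 below gives exact recovery under RIP with constant $\delta\le1/3$ and order

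$$\min\left\{5sK,\quad 5\Big(K+s+s\ln_+\frac{\|x\|}{a\sqrt s}\Big),\quad K+s+\Big\lfloor\frac{4\delta^2\|x\|^2}{(1-\delta^2)a^2}\Big\rfloor\right\}.$$

This contains (1.2). For $\delta<1/3$, at most $11K/(1-3\delta)$ iterations are needed. Theorem 3.3 shows that no constant larger than $1/3$ works for all $K$, whatever $s$ and the order are. Theorem 3.4 shows that the first two orders cannot be reduced by more than an absolute factor.

A larger $\delta<1$ can be handled by lowering the parameter $a$ (Theorem 3.2). For $s=1$ and $\kappa=(1+\delta)/(1-\delta)$, under RIP of order $(4\kappa+2)K$, the exact condition valid for all $K$ is that the nonzero entries have magnitude at least $\kappa a/2$.

For $s=1$, the condition $\delta_{5K}\le1/3$ is weaker than each of the conditions with constant $1/3$ listed above. It does not improve on the condition for $\ell_1$ minimization, and Theorem 3.3 shows that TOMMP with $a=\min_{x_i\ne0}|x_i|$ cannot do so.

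Several ingredients come from earlier work. Balancing forward gains against backward losses is the principle of FoBa [15]. The squared residual plus a multiple of the support size is the descent function for iterative hard thresholding in [2]. Bounding the gain of a step through the largest correlation is standard [11, 14], and our integral potential is a continuous counterpart of the scale-by-scale counting in [12, 14]. The main new step is Lemma 3.2. It shows that a forward step pays for the later deletion of the indices it adds, although TOMMP never tests for this.

### 1.1 Notations

The columns of $\Phi$ are $\phi_i$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $T=\operatorname{supp}(x)$ and $K=|T|\ge1$. For an index set $E$, the matrix $\Phi_E$ consists of the columns in $E$. The vector $x_E$ is the restriction of $x$ to $E$, extended by zeros when convenient. The orthogonal projection onto the span of $\Phi_E$ is $P_E$, and

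$$R(E):=\|y-P_Ey\|^2 .$$

Finally, $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$.

## 2 Algorithm

We restate the algorithm of [1], with parameters $1\le s\le N$ and $a>0$.

> **Algorithm: TOMMP$(s,a)$**
>
> **Input:** $\Phi$, $y$, $s$, $a$.
>
> **Initialization:** $\Gamma:=\emptyset$ and $r:=y$.
>
> **Step 1.** Set $k:=1$.
>
> **Step 2.** Let $\Lambda$ be the union of $\Gamma$ and the $ks$ indices with the largest values of $|\langle r,\phi_i\rangle|$. Let $w$ minimize $\|y-\Phi w\|$ among vectors supported on $\Lambda$.
>
> **Step 3.** Set $\Gamma':=\{i\in\Lambda:|w_i|\ge a/2\}$.
>
> **Step 4.** If $\Gamma'\subseteq\Gamma$, increase $k$ by one and return to Step 2. Otherwise set $\Gamma:=\Gamma'$ and $r:=y-P_\Gamma y$. Then stop if $r=0$, and return to Step 1 if not.
>
> **Output:** the least squares solution $\hat x$ supported on $\Gamma$.

An *iteration* is one pass through Steps 2–4. It is *accepted* if $\Gamma'\not\subseteq\Gamma$. All results below hold however ties are broken.

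## 3 Analysis of the Algorithm

### 3.1 Analysis and Proofs

**Definition 3.1.** Let $n>0$ and $0<\delta<1$. The matrix $\Phi$ satisfies RIP$(n,\delta)$ if

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$

for all $v$ with at most $n$ nonzero entries. The least $\delta\ge0$ for which these inequalities hold is denoted by $\delta_n$.

Assume RIP$(n,\delta)$ and put $\kappa=(1+\delta)/(1-\delta)$, so that $\delta\le1/3$ means $\kappa\le2$. Multiplying $\Phi$ and $y$ by $(1-\delta)^{-1/2}$ does not change the sets or coefficients computed by the algorithm. We use this scaling in the lemmas and in the proofs of Theorems 3.1 and 3.2. The Gram matrix of at most $n$ columns then has spectrum in $[1,\kappa]$.

The first three lemmas concern one iteration with $k=1$, started from a set $\Gamma$ such that

$$|\Gamma\cup T|+s\le n,\qquad r=y-P_\Gamma y\ne0.\tag{3.1}$$

With $\Lambda,w,\Gamma'$ as in the algorithm, put

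$$M=T\setminus\Gamma,\qquad \Omega=\Lambda\setminus\Gamma,\qquad D=\Lambda\setminus\Gamma',$$

$$c=\Phi^*r,\qquad \sigma=\|c_\Omega\|/\sqrt s,\qquad g=R(\Gamma)-R(\Lambda).$$

Since $c_\Gamma=0$, the selection rule gives

$$|c_i|\le\sigma\quad(i\notin\Omega),\qquad |c_i|\le\sqrt s\,\sigma\quad(\text{all } i).\tag{3.2}$$

Let $J=M\cup\Omega$ and $S=\Phi_J^*(I-P_\Gamma)\Phi_J$. We have $|\Lambda\cup T|\le n$ and $\langle u,Su\rangle=\min_z\|\Phi_Ju+\Phi_\Gamma z\|^2$, so $S$ has spectrum in $[1,\kappa]$. Let $v=w_\Omega$, regarded as a vector in $\mathbb R^J$. Eliminating the coordinates in $\Gamma$ from the least squares problem gives

$$c_J=Sx_J,\qquad (Sv)_\Omega=c_\Omega,\qquad g=\langle v,Sv\rangle.\tag{3.3}$$

**Lemma 3.1.** *Under (3.1) the following hold.*

(a) *$R(E)\ge\|x_{T\setminus E}\|^2$ for every $E\subseteq\Lambda$. Moreover $R(\Gamma)=\sum_{i\in M}c_ix_i$, and some $i\in M$ has $|c_i|\ge|x_i|$.*

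(b) *$g\ge s\sigma^2/\kappa$ and $\|w_\Omega\|\ge\sqrt s\,\sigma/\kappa$.*

(c) *$R(\Gamma')\le R(\Lambda)+\kappa\|w_D\|^2$.*

(d) *$|\Gamma'\setminus T|\le\dfrac{4\delta^2}{(1-\delta^2)a^2}\,\|x_{T\setminus\Gamma'}\|^2$.*

*Proof.* (a) We have $y-P_Ey=\Phi(x-u)$ with $u$ supported on $E$, and $\|\Phi(x-u)\|\ge\|x-u\|\ge\|x_{T\setminus E}\|$. Also $R(\Gamma)=\langle r,y\rangle=\langle c,x\rangle$. Thus $\sum_Mc_ix_i\ge\sum_Mx_i^2$. Since $r\ne0$, the set $M$ is nonempty, and the last claim follows.

(b) By (3.3), $w_\Omega=S_{\Omega\Omega}^{-1}c_\Omega$ and $g=\langle c_\Omega,S_{\Omega\Omega}^{-1}c_\Omega\rangle$. The principal submatrix $S_{\Omega\Omega}$ has spectrum in $[1,\kappa]$.

(c) The vector $y-\Phi w$ is orthogonal to the columns in $\Lambda$. Hence

$$R(\Gamma')\le\|y-\Phi w+\Phi w_D\|^2=R(\Lambda)+\|\Phi w_D\|^2\le R(\Lambda)+\kappa\|w_D\|^2.$$

(d) Let $G$ be the Gram matrix on $\Lambda\cup T$, and let $h=x-w$. Then $(Gh)_\Lambda=0$ and $\|I-(1-\delta)G\|\le\delta$. Therefore

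$$\|h_\Lambda\|^2\le\delta^2\|h\|^2=\delta^2\big(\|h_\Lambda\|^2+\|x_{T\setminus\Lambda}\|^2\big).$$

Each index of $\Gamma'\setminus T$ contributes at least $a^2/4$ to $\|h_\Lambda\|^2$, and $T\setminus\Lambda\subseteq T\setminus\Gamma'$. ∎

We count the newly selected indices with weights:

$$\nu:=\sum_{i\in\Omega}\min\{1,\,4w_i^2/a^2\}\le s.$$

By the definition of $\Gamma'$,

$$|\Gamma'|+\frac4{a^2}\|w_D\|^2=\sum_{i\in\Lambda}\min\{1,\,4w_i^2/a^2\}\le|\Gamma|+\nu,\tag{3.4}$$

and the inequality is strict if $\Gamma\not\subseteq\Gamma'$.

**Lemma 3.2.** *Assume (3.1), $\kappa\le2$, and $|x_i|\ge a$ on $T$. Then the iteration is accepted, and*

$$g\ge a^2\nu/2.$$

*Proof.* By Lemma 3.1(a), $c\neq0$, so $\Omega\ne\emptyset$.

*Case 1: $|c_i|\ge a$ for all $i\in\Omega$.* Lemma 3.1(b) gives $g\ge a^2|\Omega|/2\ge a^2\nu/2$. It also gives $\|w_\Omega\|\ge(a/2)\sqrt{|\Omega|}$, so some index of $\Omega$ belongs to $\Gamma'$.

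*Case 2: $|c_i|<a$ for some $i\in\Omega$.* Put $C=M\setminus\Omega$. By the selection rule, $|c_i|<a\le|x_i|$ for all $i\in C$. In particular, Lemma 3.1(a) shows that $\Omega\cap T\ne\emptyset$.

Let $H=S-I$, so that $0\preceq H\preceq I$. Write $[u,u']=\langle u,Hu'\rangle$ on $\mathbb R^J$. Then

$$[x_C,x_J]=\sum_{i\in C}x_i(c_i-x_i)\le0.\tag{3.5}$$

Put $h=x_J-v$ and $f=h_\Omega$, so that $x_C=h-f$. By (3.3), $(Sh)_\Omega=0$, that is, $(Hh)_\Omega=-f$. Since $H^2\preceq H$,

$$[f,h]=-\|f\|^2,\qquad [h,h]\ge\|Hh\|^2\ge\|f\|^2.$$

Together with (3.5), this gives

$$[x_C,v]=[x_C,x_J]-[h-f,h]\le-[h,h]-\|f\|^2,$$

$$[x_C,x_C]=[h,h]+2\|f\|^2+[f,f]\le[h,h]+3\|f\|^2.$$

Consequently

$$0\le\big[v+\tfrac12x_C,\,v+\tfrac12x_C\big]\le[v,v]-\tfrac34[h,h]-\tfrac14\|f\|^2\le[v,v]-\|f\|^2.\tag{3.6}$$

Since $g=\|v\|^2+[v,v]$, we obtain

$$g\ge\sum_{i\in\Omega}\big(w_i^2+(x_i-w_i)^2\big).$$

For $i\notin T$ the summand equals $2w_i^2$. For $i\in T$ it is at least $x_i^2/2\ge a^2/2$. Hence $g\ge a^2\nu/2$.

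Finally, (3.6) gives $\|f\|^2\le[v,v]\le\|v\|^2$, which says that $\sum_{i\in\Omega\cap T}(x_i^2-2x_iw_i)\le0$. This sum is not empty. So some $i\in\Omega\cap T$ has $|w_i|\ge|x_i|/2\ge a/2$, and the iteration is accepted. ∎

Lemma 3.2 will exclude cycles. We must also keep $\Gamma$ small enough for the RIP to apply, and for this we bound the residual in terms of $\sigma$. Define the nondecreasing functions

$$\omega(t)=\max_{0\le u\le t}(7u-2u^2-4)_+,\qquad Q(t)=\sum_{i\in T}x_i^2\,\omega(t/|x_i|),$$

$$\psi(t)=\min\big\{Q(\sqrt s\,t),\ Q(t)+\tfrac{17}{16}st^2\big\}.\tag{3.7}$$

**Lemma 3.3.** *If (3.1) holds and $\kappa\le2$, then $R(\Gamma)\le\psi(\sigma)$.*

*Proof.* The matrix $(S-I)(2I-S)$ is positive semidefinite. By (3.3), $\sum_{i\in J}(c_i-x_i)(2x_i-c_i)\ge0$. The terms with $i\notin M$ equal $-c_i^2$, so the sum over $M$ is also nonnegative. Adding twice that sum to $R(\Gamma)=\sum_Mc_ix_i$ gives

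$$R(\Gamma)\le\sum_{i\in M}(7c_ix_i-2c_i^2-4x_i^2).$$

Each summand is at most $x_i^2\omega(|c_i|/|x_i|)$. By (3.2), $R(\Gamma)\le Q(\sqrt s\,\sigma)$.

Maximizing over $x_i$ shows that each summand is also at most $\frac{17}{16}c_i^2$. Using this bound on $M\cap\Omega$ and the previous one on $M\setminus\Omega$, we get $R(\Gamma)\le Q(\sigma)+\frac{17}{16}s\sigma^2$. ∎

For $\theta>0$ and $\rho\ge0$, define the potential

$$\Psi_\theta(\rho)=4\int_\theta^\infty\min\{\rho,\psi(t)\}\,\frac{dt}{t^3}.\tag{3.8}$$

**Lemma 3.4.** *For any nondecreasing $\psi\ge0$:*

(a) *$\Psi_\theta$ is nonnegative, nondecreasing, and Lipschitz with constant $2/\theta^2$.*

(b) *If $0\le\rho'\le\rho\le\psi(\sigma)$, then $\Psi_\theta(\rho)-\Psi_\theta(\rho')\ge2(\rho-\rho')/\max\{\sigma,\theta\}^2$.*

*For the function $\psi$ in (3.7):*

(c) *$\Psi_\theta(2\|x\|^2)\le\min\Big\{4.4\,sK,\ \ 4.4K+3.6s+4.25\,s\ln_+\dfrac{\|x\|}{\theta\sqrt s}\Big\}$.*

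(d) *If $|x_i|\ge a$ on $T$, then $\Psi_a(\|x_E\|^2)\ge2|E|$ for every $E\subseteq T$.*

*Proof.* Part (a) follows from $4\int_\theta^\infty t^{-3}dt=2/\theta^2$. In (b), the difference of the two minima is nonnegative for all $t$ and equals $\rho-\rho'$ for $t\ge\sigma$.

(c) The function $\omega$ vanishes up to $t_0=(7-\sqrt{17})/4$, equals $7t-2t^2-4$ on $[t_0,7/4]$, and is constant afterwards. Put $z=7/(4t_0)$, so that $1<z<2.44$. Integration by parts gives

$$4\int_0^\infty\frac{\omega(t)}{t^3}\,dt=2\int_{t_0}^{7/4}\frac{7-4t}{t^2}\,dt=8(z-1-\ln z)<4.4.$$

After a change of variables in each term of $Q$,

$$4\int_0^\infty \frac{Q(t)}{t^3}\,dt\le4.4K,\qquad 4\int_0^\infty \frac{Q(\sqrt s\,t)}{t^3}\,dt\le4.4\,sK.$$

The latter inequality proves the first bound. For the second bound, let $\gamma=17s/16$. Then $\min\{\rho,\psi(t)\}\le Q(t)+\min\{\rho,\gamma t^2\}$. Splitting the integral at $t=\sqrt{\rho/\gamma}$ gives

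$$4\int_\theta^\infty\min\{\rho,\gamma t^2\}\frac{dt}{t^3}\le2\gamma\Big(1+\ln_+\frac{\rho}{\gamma\theta^2}\Big).$$

Now take $\rho=2\|x\|^2$, and use $\gamma\ge s$ and $\frac{17}8(1+\ln2)<3.6$.

(d) Since $\psi\ge Q$ and $\omega(1)=1$,

$$\min\{\|x_E\|^2,\psi(t)\}\ge\sum_{i\in E,\ |x_i|\le t}x_i^2.$$

Each $i\in E$ therefore contributes at least $4x_i^2\int_{|x_i|}^\infty t^{-3}dt=2$. ∎

**Theorem 3.1.** *Let $x$ have $K$ nonzero entries, all of magnitude at least $a$, and let $y=\Phi x$. Let $0<\delta\le1/3$ and*

$$n_1=5sK,\qquad n_2=5\Big(K+s+s\ln_+\frac{\|x\|}{a\sqrt s}\Big),\qquad n_3=K+s+\Big\lfloor\frac{4\delta^2\|x\|^2}{(1-\delta^2)a^2}\Big\rfloor.$$

*If $\Phi$ satisfies* RIP$(n,\delta)$ *with $n=\min\{n_1,n_2,n_3\}$, then* TOMMP$(s,a)$ *stops and outputs $x$. Every iteration is accepted with $k=1$. If $\delta<1/3$, the number of iterations is at most*

$$\frac{11}{1-3\delta}\,\min\Big\{K,\ \frac Ks+1+\ln\frac{\|x\|}a\Big\}.\tag{3.9}$$

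*Proof.* Since $n\ge K+s$, condition (3.1) holds for $\Gamma=\emptyset$.

Suppose first that $T=\{j\}$. A $2\times2$ Gram matrix with spectrum in $[1,2]$ has off-diagonal entry of magnitude at most $1/2$. So $|c_j|\ge|x_j|$, while $|c_i|\le|x_j|/2$ for $i\ne j$. The first iteration selects $j$, finds $w=x$, and stops. From now on let $K\ge2$.

*The sets stay small.* Put

$$V(\Gamma)=|\Gamma|+\Psi_a(R(\Gamma)),$$

and suppose that (3.1) has held at every iteration up to the current one. These iterations are all accepted by Lemma 3.2. Lemmas 3.1(b) and 3.2, with $\nu\le s$, give $g\ge\frac\nu2\max\{\sigma,a\}^2$. By Lemmas 3.3 and 3.4(b),

$$\Psi_a(R(\Lambda))\le\Psi_a(R(\Gamma))-\nu.$$

By Lemmas 3.1(c) and 3.4(a),

$$\Psi_a(R(\Gamma'))\le\Psi_a(R(\Lambda))+\frac4{a^2}\|w_D\|^2.$$

Adding these inequalities to (3.4) yields $V(\Gamma')\le V(\Gamma)$. The same holds for the earlier iterations, so $V(\Gamma')\le V(\emptyset)\le\Psi_a(2\|x\|^2)$. Lemmas 3.1(a) and 3.4(d) now give

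$$|\Gamma'\cup T|=|\Gamma'|+|T\setminus\Gamma'|\le V(\Gamma')\le\Psi_a(2\|x\|^2).$$

By Lemma 3.4(c) and $K\ge2$, we get $|\Gamma'\cup T|+s\le\min\{n_1,n_2\}$. By Lemma 3.1(d), also $|\Gamma'\cup T|+s\le n_3$. By induction, (3.1) holds as long as the algorithm runs.

*The algorithm stops.* Put

$$F(\Gamma)=R(\Gamma)+\frac{\kappa a^2}4\,(|\Gamma|-K).$$

Lemma 3.1(c), inequality (3.4) and Lemma 3.2 give

$$F(\Gamma')\le F(\Gamma)-g+\frac{\kappa a^2}4\nu\le F(\Gamma)-\Big(1-\frac\kappa2\Big)g.\tag{3.10}$$

Thus $F$ never increases. It decreases strictly if $\Gamma\not\subseteq\Gamma'$, because (3.4) is then strict. Otherwise $\Gamma'$ strictly contains $\Gamma$, because the iteration is accepted. Hence no set occurs twice, and the algorithm stops. At that point $\Phi(x-\hat x)=0$, and $x-\hat x$ has at most $n$ nonzero entries. Therefore $\hat x=x$.

*The number of iterations.* By Lemma 3.1(a), (d) and $\delta^2/(1-\delta^2)\le1/8$, every set $\Gamma$ in the run satisfies

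$$a^2|T\setminus\Gamma|\le R(\Gamma),\qquad \frac{a^2}4|\Gamma\setminus T|\le\frac18R(\Gamma).$$

Since $|\Gamma|-K=|\Gamma\setminus T|-|T\setminus\Gamma|$, it follows that $0\le\frac45F(\Gamma)\le R(\Gamma)$.

Let $\theta=a/\sqrt s$. At every iteration $\sigma\ge\theta$, by Lemma 3.1(a) and (3.2). Also $\frac45F(\Gamma)\le\psi(\sigma)$, by Lemma 3.3. So Lemma 3.4(b), inequality (3.10) and $g\ge s\sigma^2/2$ give

$$\Psi_\theta\big(\tfrac45F(\Gamma)\big)-\Psi_\theta\big(\tfrac45F(\Gamma')\big)\ge\tfrac25(2-\kappa)s\ge\tfrac25(1-3\delta)s.$$

The quantity $\Psi_\theta(\frac45F(\Gamma))$ is nonnegative. By Lemma 3.4(c), its initial value is at most $4.4\,s\min\{K,\ K/s+1+\ln(\|x\|/a)\}$. This proves (3.9). ∎

Theorem 3.1 contains the result of [1]. Indeed, (1.2) and $\|x\|\ge a$ imply

$$b<\frac13,\qquad \frac{4b^2\|x\|^2}{(1-b^2)a^2}<\frac{1-b}{1+b}<1.$$

Taking $\delta=b$, we get $n_3=K+s\le sL+K$.

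The theorem also improves (1.2) at the same order $sL+K$. The admissible constant depends at worst logarithmically on $\|x\|/a$.

**Corollary 3.1.** *Let $x$ and $y$ be as in Theorem 3.1, let $L=\lceil K/s\rceil$, and put $\lambda=\ln_+(\|x\|/(a\sqrt s))$. Then* TOMMP$(s,a)$ *recovers $x$ if*

$$\delta_{sL+K}\le\frac1{\min\{15s,\ 48+30\lambda\}}.$$

*If all nonzero entries have magnitude exactly $a$ and $s\le K/2$, then $\delta_{sL+K}\le1/3$ suffices.*

*Proof.* We use the inequality $\delta_{jl}\le j\,\delta_{2l}$ for positive integers $j,l$ [10, Corollary 3.4]. Take $l=\lfloor(sL+K)/2\rfloor$, so that $l\ge K$ and $l\ge s/2$. Then $\min\{n_1,n_2\}\le jl$ for $j=\min\{5s,\lceil15+10\lambda\rceil\}$. The hypothesis gives $\delta_{jl}\le1/3$, and Theorem 3.1 applies. In the last statement, $\delta=1/3$ gives $n_3\le K+s+K/2\le sL+K$. ∎

The same potential handles every $\delta<1$, provided the parameter $a$ is small enough compared with the entries of $x$.

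**Theorem 3.2.** *Let $0<\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. Suppose that $x$ has $K$ nonzero entries, all of magnitude at least $\kappa\sqrt s\,a/2$, and that $\Phi$ satisfies* RIP$((4\kappa+2)sK,\delta)$. *Then* TOMMP$(s,a)$ *recovers $x$ from $y=\Phi x$.*

*Proof.* In (3.8) take $\theta=\kappa a/2$ and

$$\psi(t)=\sum_{i\in T}\big(2\sqrt s\,t\,|x_i|-x_i^2\big)_+.$$

Put $V(\Gamma)=|\Gamma|+\frac\kappa2\Psi_\theta(R(\Gamma))$. Since $\int_{1/2}^\infty(2u-1)u^{-3}du=2$, we have $V(\emptyset)\le4\kappa sK$.

Consider an iteration satisfying (3.1), as the first one does. Lemma 3.1(a) and (3.2) give $\sigma\ge\theta$ and

$$R(\Gamma)\le2R(\Gamma)-\|x_M\|^2\le\psi(\sigma).$$

By Lemma 3.1(b), $\|w_\Omega\|\ge\sqrt s\,a/2$, so the iteration is accepted. Lemmas 3.1(b), (c) and 3.4(a), (b) give

$$V(\Gamma')-V(\Gamma)\le|\Omega|-|D|-\frac{\kappa g}{\sigma^2}+\frac{\kappa^2}{\theta^2}\|w_D\|^2\le\frac4{a^2}\|w_D\|^2-|D|\le0.$$

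By induction $|\Gamma'\cup T|+s\le4\kappa sK+K+s\le(4\kappa+2)sK$, so (3.1) persists.

If $D\ne\emptyset$, then $V$ decreases strictly. If $D=\emptyset$, then $\Gamma'$ strictly contains $\Gamma$. As before, the algorithm stops and outputs $x$. ∎

### 3.2 Sharpness of the Conditions

We return to the scaling of Definition 3.1. The first example concerns the constant.

**Theorem 3.3.** *Let $s\ge1$, $a>0$, $0<\delta<1$, $\kappa=(1+\delta)/(1-\delta)$ and $0<a_*<\kappa a/2$. For every sufficiently large $K$ there are a matrix $\Phi$ satisfying* RIP$(n,\delta)$ *for all $n$, and a vector $x$ with $K$ nonzero entries, all equal to $a_*$, such that* TOMMP$(s,a)$ *never stops and never selects an index of $\operatorname{supp}(x)$. In particular, this holds with $a_*=a$ whenever $\delta>1/3$.*

*Proof.* Choose $1-\delta<\alpha<d_3<d_2<d_1<1+\delta$ with $\alpha a_*<d_3a/2$. Let $d=(d_1,d_2,d_3)^*$ and, for a small $\varepsilon>0$, put

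$$B=\begin{pmatrix}0&2&-2\\2&0&2\\-2&2&0\end{pmatrix},\quad h=\begin{pmatrix}1\\3\\-1\end{pmatrix},\quad A=\operatorname{diag}(d)+\varepsilon B,\quad \beta=\frac a2(d+\varepsilon h).$$

The index set is the disjoint union of a set $T$ of size $K$ and three blocks $W_1,W_2,W_3$ of size $s$. Let $W=W_1\cup W_2\cup W_3$, and define a symmetric matrix $G$ by

$$G_{TT}=\alpha I,\qquad G_{WW}=A\otimes I_s,\qquad G_{ij}=\frac{\beta_l}{a_*K}\quad(i\in W_l,\ j\in T).$$

The block $G_{WT}$ has norm $\sqrt s\,\|\beta\|/(a_*\sqrt K)$. We first take $\varepsilon$ small and then $K$ large, so that $G$ has spectrum in $(1-\delta,1+\delta)$. Let $\Phi=G^{1/2}$ and $x=a_*\mathbf 1_T$. Then $\langle y,\phi_i\rangle=\beta_l$ for $i\in W_l$, and $\langle y,\phi_i\rangle=\alpha a_*$ for $i\in T$.

For $E\subseteq\{1,2,3\}$, the least squares solution on $\bigcup_{l\in E}W_l$ is constant on each block. Its value on $W_l$ is

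$$(A_{EE}^{-1}\beta_E)_l=\frac a2+\frac{a\varepsilon}{2d_l}\,\mu_l+O(\varepsilon^2),\qquad \mu_l:=h_l-\sum_{j\in E}B_{lj}.$$

For small $\varepsilon$, Step 3 therefore keeps $W_l$ if $\mu_l>0$ and discards it if $\mu_l<0$.

Now let $\Gamma$ be $\emptyset$, $W_1$ or $W_2$. The residual has correlation $d_la/2+O(\varepsilon)$ with the columns of each block $W_l$ outside $\Gamma$. It has correlation $\alpha a_*+O(1/K)$ with the columns of $T$. Hence Step 2 selects the blocks outside $\Gamma$ in increasing order of $l$, before any index of $T$. The run is as follows.

| $\Gamma$ | $k$ | $\Lambda$ | $(\mu_l)_{l\in E}$ | $\Gamma'$ | accepted |
|---|---|---|---|---|---|
| $\emptyset$ | 1 | $W_1$ | $(1)$ | $W_1$ | yes |
| $W_1$ | 1 | $W_1\cup W_2$ | $(-1,1)$ | $W_2$ | yes |
| $W_2$ | 1 | $W_1\cup W_2$ | $(-1,1)$ | $W_2$ | no |
| $W_2$ | 2 | $W$ | $(1,-1,-1)$ | $W_1$ | yes |

The residual is never zero, since $\Phi$ is invertible. So the last three rows repeat forever. ∎

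Thus $1/3$ is optimal in Theorem 3.1 and in the last statement of Corollary 3.1. For $s=1$, the magnitude condition in Theorem 3.2 is optimal as well.

*Remark.* The matrix above is square. For any fixed order $n$, its direct sum with an underdetermined RIP$(n,\delta)$ matrix gives an underdetermined example, since the added columns have zero correlation with every residual.

For $s\ge2$ the columns can also be given unit norm. The run depends only on the action of $G$ on vectors that are constant on each of $T,W_1,W_2,W_3$. Keep that action, and let $G$ act as the scalar $(s-d_l)/(s-1)$ on zero-sum vectors supported on $W_l$, and as $(K-\alpha)/(K-1)$ on those supported on $T$. These scalars lie in $(1-\delta,1+\delta)$, and every diagonal entry of $G$ becomes $1$.

The second example concerns the order.

**Theorem 3.4.** *Let $s,K\ge2$, $a>0$ and $0<\delta<1$. There are a matrix $\Phi$ satisfying* RIP$\big(\delta^2(s-1)(K-1)/4,\ \delta\big)$ *and a vector $x$ with $K$ nonzero entries, all at least $a$, such that*

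$$\|x\|\le2a\sqrt s\,(9/\delta)^{K-1}$$

*and* TOMMP$(s,a)$ *stops with an output different from $x$.*

*Proof.* Put $p=K-1$ and $q=9/\delta$. Take disjoint sets $\Omega_j=\{t_j\}\cup W_j$ of size $s$ for $1\le j\le p$, and let $W=\bigcup_jW_j$. The rows of $\Phi$ are indexed by $Z=\bigcup_j\Omega_j$. The columns are indexed by $Z$ and one further index $0$. Define

$$y_i=a\quad(i\in W),\qquad y_{t_j}=\eta_j:=a\sqrt{s-1}\;q^{\,p+1-j},\qquad \xi=a\sqrt{|W|}.$$

With $e_i$ the coordinate vectors, let $\phi_i=e_i$ for $i\in\Omega_1$, and let

$$\phi_i=e_i-\frac{y_i}{\eta_{j-1}}e_{t_{j-1}}\quad(i\in\Omega_j,\ j\ge2),\qquad \phi_0=\frac1\xi\Big(a\sum_{i\in W}e_i-\sum_{j=1}^p\frac{(s-1)a^2}{\eta_j}e_{t_j}\Big).$$

Thus $\Phi_Z=I-U$, where $U$ is strictly triangular with nonnegative entries. The inverse of any principal submatrix of $\Phi_Z$ is therefore the identity plus a nonnegative matrix.

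*The signal.* We have $y-\xi\phi_0=\sum_j\big(\eta_j+(s-1)a^2/\eta_j\big)e_{t_j}$. The columns $\phi_{t_j}$ are supported on the rows $t_1,\dots,t_p$. Hence $y=\Phi x$ for a vector $x$ with support $\{0,t_1,\dots,t_p\}$, where $x_0=\xi\ge a$ and $x_{t_j}\ge\eta_j\ge a$.

*The run.* Suppose that $\Gamma=\Omega_1\cup\dots\cup\Omega_{j-1}$ with $1\le j\le p$. These columns span $\mathbb R^\Gamma$, so $r=y_{Z\setminus\Gamma}$. By construction, $\langle r,\phi_i\rangle=y_i>0$ for $i\in\Omega_j$, and all other correlations vanish, including the one with $\phi_0$. So Step 2 adds exactly $\Omega_j$. The coefficients satisfy $w_i\ge y_i\ge a$ on $\Lambda$, and nothing is discarded. After $p$ iterations $r=0$. The output has $\hat x_0=0\ne x_0$.

*The RIP.* Let $\Phi^\circ$ have the columns $e_i$ for $i\in Z$, and $|W|^{-1/2}\mathbf 1_W$ for the index $0$. If $v$ has at most $\delta^2|W|/4$ nonzero entries, then

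$$\big|\,\|\Phi^\circ v\|^2-\|v\|^2\big|=\frac{2|v_0|}{\sqrt{|W|}}\Big|\sum_{i\in W}v_i\Big|\le\frac\delta2\|v\|^2.$$

The nonzero rows of $U$ have disjoint supports, and $\|y_{\Omega_j}\|^2\le(1+q^{-2})\eta_j^2$. Hence $\|U\|^2\le q^{-2}(1+q^{-2})\le1/(q^2-1)$. Column $0$ of $\Phi-\Phi^\circ$ has squared norm $p^{-1}\sum_{j=1}^pq^{-2j}\le1/(q^2-1)$. Therefore $\|\Phi-\Phi^\circ\|^2\le2/(q^2-1)\le\delta^2/36$, and for the same vectors $v$,

$$\big|\,\|\Phi v\|^2-\|v\|^2\big|\le\Big(\frac\delta2+2\sqrt{\frac32}\cdot\frac\delta6+\frac{\delta^2}{36}\Big)\|v\|^2\le\delta\|v\|^2.$$

Since $|W|=(s-1)(K-1)$, this is the stated RIP.

*The norm.* The columns of $\Phi^\circ$ on $\operatorname{supp}(x)$ are orthonormal, so $\|y\|\ge\frac56\|x\|$. Also $\|y\|^2\le\eta_1^2(1+q^{-2})/(1-q^{-2})$. Hence $\|x\|\le2\eta_1\le2a\sqrt s\,q^{K-1}$. ∎

For $\delta=1/3$ these examples satisfy the RIP of order $sK/144$, while $n_1=5sK$ and $n_2\le22sK$. So neither $n_1$ nor $n_2$ can be divided by more than an absolute constant in Theorem 3.1. Moreover $sL+K<2K+s$. Taking $s$ and $K$ large therefore shows that, without a bound on $\|x\|$, no absolute constant at the order $sL+K$ guarantees recovery for all $s$ and $K$.

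In summary, TOMMP needs no bound on the norm of the signal once the RIP has order $5sK$. For signals whose nonzero entries have magnitude at least $a$, the largest constant that guarantees recovery at every sparsity is exactly $1/3$. We have not determined the best numerical factor in the order.

## References

[1] The manuscript introducing Thresholding Orthogonal Multi Matching Pursuit (TOMMP), Section 2 and Theorem 3.1.

[2] T. Blumensath and M. E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.* 14 (2008), 629–654.

[3] J.-L. Bouchot, S. Foucart and P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, *Appl. Comput. Harmon. Anal.* 41 (2016), 412–435.

[4] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inform. Theory* 60 (2014), 122–132.

[5] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005), 4203–4215.

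[7] E. Liu and V. N. Temlyakov, The orthogonal super greedy algorithm and applications in compressed sensing, *IEEE Trans. Inform. Theory* 58 (2012), 2040–2047.

[8] J. Liu, R. Fujimaki and J. Ye, Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint, ICML 2014; arXiv:1401.0086.

[9] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, arXiv:1501.01708.

[10] D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* 26 (2009), 301–321.

[11] S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* 20 (2010), 2807–2832.

[12] J. Wang and B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?, arXiv:1211.4293.

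[13] Z. Xu, The performance of orthogonal multi-matching pursuit under the restricted isometry property, *J. Comput. Math.* 33 (2015), 495–516.

[14] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inform. Theory* 57 (2011), 6215–6221.

[15] T. Zhang, Adaptive forward-backward greedy algorithm for learning sparse representations, *IEEE Trans. Inform. Theory* 57 (2011), 4689–4708.
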